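# SPARSE SPIKE DECONVOLUTION BY A CLIPPING INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dossal and Mallat showed that, on a discrete grid, an $l_1$ penalized deconvolution finds the support of a spike train when the spikes are far enough apart and large enough relative to the noise. This paper gives a short proof of their theorem. For separated spikes and a penalty sufficiently above the noise level, clipping any candidate to a box around the true signal lowers the penalized energy, unless the candidate already lies in the box. This is checked by expanding a square, with no optimality condition, dual certificate or matrix inverse. The proof applies to every summable wavelet of unit energy, and it reduces the constant in the amplitude condition from 5 to 2.

## 1. SPIKE RECOVERY IN SEISMIC TRACES

A layered underground returns an echo at each interface. After processing, a seismic trace is therefore modeled by
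$$Y=\psi\star R+W,$$
where $\psi$ is a known wavelet, $W$ is a noise, and the reflectivity $R$ has one Dirac per interface. Following Claerbout and Muir [1] and Santosa and Symes [10], $R$ is estimated by a minimizer $R_0$ of
$$E(f)=\tfrac12\|Y-\psi\star f\|_2^2+\gamma\|f\|_1,\qquad \gamma>0. \tag{1}$$

The *minimum scale* of $R$ is the smallest distance between two distinct points of its support $S$. It is infinite for a single Dirac. Dossal and Mallat [4, Theorem 1] state that if $\hat\psi$ is $C^1$, there are constants $\Delta$ and $\Lambda<1$ with the following properties for every $R$ of minimum scale larger than $\Delta$.

- A correlation coefficient $WERC(S)$, recalled in Section 2, is smaller than $\Lambda$.
- If $\gamma\ge\|W\|_\infty\|\psi\|_1/(1-\Lambda)$, then $R_0$ vanishes outside $S$.
- If all spike amplitudes exceed $5\|W\|_\infty\|\psi\|_1/(1-\Lambda)$, then for some $\gamma$ the support of $R_0$ is exactly $S$.

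They refer for the proof to the thesis [3], which we have not consulted, and indicate that it builds on Fuchs [5] and Tropp [12]. Lorenz, Schiffler and Trede [8] derive a closely related result from Tropp's theorem and a Neumann series for the inverse Gram matrix.

The usual direct proof of such results is the primal-dual witness construction of Fuchs [5] and Wainwright [13]; a recent compact version is [2, Lemma B.5.11]. One solves the problem restricted to $S$, bounds that solution through its optimality conditions, checks the optimality conditions outside $S$, and transfers the conclusion to all minimizers. Van de Geer and Bühlmann [6, Section 6] instead eliminate the variables in $S$ from the optimality conditions with a Schur complement.

We shall replace all these steps by one comparison between $E(f)$ and the energy of a clipped copy of $f$. It gives the support inclusion and the amplitude error together, for every minimizer. Truncating a competitor is a classical way to prove maximum principles, associated with Stampacchia [11]. The nearest idea we know in sparse recovery is that of Maleki [9] and of Jiao, Jin and Lu [7], who control the support and the entrywise error of thresholding iterates by induction, under a coherence assumption. We have not found the clipping inequality below in the literature. No earlier recovery result is used in the proofs.

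## 2. CLIPPING AND NOISELESS RECOVERY

All sequences are real. Spike positions range over $I=\{1,\dots,N\}$ or $I=\mathbb Z$, and both $R$ and $f$ belong to $l_1(I)$. The noise is in $l_2(\mathbb Z)$, so that (1) is finite. We assume that
$$\psi\in l_1(\mathbb Z),\qquad\|\psi\|_2=1 .$$
The normalization is implicit in the definition of the WERC in [4]. Summability holds whenever the $2\pi$-periodic function $\hat\psi$ is $C^1$: by Parseval's formula $z\psi(z)$ is then in $l_2$, and Cauchy–Schwarz gives $\psi\in l_1$.

Write $g_j=\psi\star\delta_j$ and $\mathbf Df=\sum_jf_jg_j=\psi\star f$. The noise enters only through the bound
$$|\langle g_j,W\rangle|\le\eta:=\|W\|_\infty\|\psi\|_1 .$$
The support enters through two numbers $\alpha,\beta\ge 0$ such that
$$\sum_{k\in S\setminus\{j\}}|\langle g_j,g_k\rangle|\le\begin{cases}\alpha&\text{if }j\in S,\\ \beta&\text{if }j\notin S.\end{cases}\tag{2}$$
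The Weak Exact Recovery Coefficient of [4] is $WERC(S)=\beta/(1-\alpha)$, computed with the smallest such numbers, provided that $\alpha<1$.

The next lemma is the core of the proof. A coefficient outside $S$ costs more in penalty than it can gain in fit. On $S$, an error beyond a level $M$ costs more in fit than it can gain in penalty.

**Lemma 1.** *Suppose that (2) holds with $\alpha+\beta<1$, and set*
$$M=\frac{2\gamma}{1-\alpha+\beta},\qquad\theta=\frac{1-\alpha-\beta}{1-\alpha+\beta}.$$
*Given $f$, let $\tilde f_j=0$ for $j\notin S$, and let $\tilde f_j$ be the point of $[R_j-M,R_j+M]$ nearest to $f_j$ for $j\in S$. Then*
$$E(f)\ge E(\tilde f)+(\theta\gamma-\eta)\,\|f-\tilde f\|_1 .\tag{3}$$

*Proof.* Put $b=\tilde f-R$ and $u=f-\tilde f$. The vector $b$ is supported in $S$, and $|b_j|\le\min(M,|f_j-R_j|)$. Since $Y-\mathbf Df=W-\mathbf Db-\mathbf Du$, expanding the square gives
$$E(f)-E(\tilde f)=\tfrac12\|\mathbf Du\|_2^2+\sum_jT_j,\qquad T_j=u_j\langle g_j,\mathbf Db-W\rangle+\gamma\big(|f_j|-|\tilde f_j|\big).$$

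If $j\notin S$, then $\tilde f_j=0$, $f_j=u_j$ and $|\langle g_j,\mathbf Db\rangle|\le\beta M$. Hence
$$T_j\ge(\gamma-\beta M-\eta)\,|u_j| .$$

If $j\in S$, then either $u_j=0$, or $b_j=\pm M$ with the sign of $u_j$. In both cases $u_jb_j=M|u_j|$. Moreover $|\langle g_j,\mathbf Db\rangle-b_j|\le\alpha M$ and $|f_j|-|\tilde f_j|\ge-|u_j|$. Hence
$$T_j\ge(M-\alpha M-\gamma-\eta)\,|u_j| .$$

By the choice of $M$, both factors equal $\theta\gamma-\eta$. Summing over $j$ proves (3). ∎

To obtain (2) for separated spikes, we treat the nearest spike apart from the others, as in [4, Section 4]. Let $c$ be the autocorrelation of $\psi$, so that $\langle g_j,g_k\rangle=c(j-k)$. Define the coherence and the tail by
$$\rho=\sup_{k\ne0}|c(k)|,\qquad\varepsilon(\Delta)=\sum_{|k|\ge\Delta/2}|c(k)| .$$

**Lemma 2.** *We have $\rho<1$, and $\varepsilon(\Delta)\to0$ as $\Delta\to\infty$. If $S$ has minimum scale at least $\Delta>0$, then (2) holds with $\alpha=\varepsilon(\Delta)$ and $\beta=\rho+\varepsilon(\Delta)$.*

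*Proof.* Since $\|c\|_1\le\|\psi\|_1^2$, the tail tends to zero and the supremum $\rho$ is attained. If $|c(k)|=1$ for some $k\neq0$, the equality case of Cauchy–Schwarz makes $|\psi|$ periodic, which contradicts $\|\psi\|_2=1$. So $\rho<1$.

At most one point of $S$ is at distance less than $\Delta/2$ from $j$. If $j\in S$, this point is $j$ and is excluded from (2). Otherwise it contributes at most $\rho$. The remaining points contribute at most $\varepsilon(\Delta)$. ∎

The noiseless result of [4] is a limiting case of Lemma 1. It is not needed in Section 3.

**Corollary 1.** *If (2) holds with $\alpha+\beta<1$, then every $f$ with $\mathbf Df=\mathbf DR$ satisfies*
$$\|f\|_1\ge\|R\|_1+\theta\|f-R\|_1 .$$
*In particular, a reflectivity of sufficiently large minimum scale is the only solution of $\mathbf Df=\mathbf DR$ with least $l_1$ norm.*

*Proof.* Take $W=0$. Then $E(f)=\gamma\|f\|_1$ and $E(\tilde f)\ge\gamma\|\tilde f\|_1$, so (3) gives $\|f\|_1\ge\|\tilde f\|_1+\theta\|f-\tilde f\|_1$. As $\gamma\to0$ we have $M\to0$, and $\tilde f\to R$ in $l_1$ by dominated convergence. The last assertion follows from Lemma 2. ∎

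## 3. SUPPORT RECOVERY WITH NOISE

We now apply the two lemmas to a minimizer of (1). One exists: a minimizing sequence is bounded in $l_1$, so it has a pointwise convergent subsequence, and Fatou's lemma applies to both terms of $E$.

**Theorem 1.** *Let $\psi\in l_1(\mathbb Z)$ have unit energy, and fix any $\Lambda$ with*
$$\frac{2\rho}{1+\rho}<\Lambda<1 .$$
*There is a $\Delta$, depending only on $\psi$ and $\Lambda$, such that the following hold whenever $R$ has minimum scale at least $\Delta$.*

*(i) $WERC(S)<\Lambda$.*

*(ii) If $\gamma>0$ and*
$$\gamma\ge\frac{\|W\|_\infty\|\psi\|_1}{1-\Lambda},\tag{4}$$
*then (1) has a unique minimizer $R_0$. It vanishes outside $S$, and $\|R_0-R\|_\infty\le 2\gamma/(1+\rho)$.*

*(iii) If*
$$\inf_{j\in S}|R_j|>\frac{2\|W\|_\infty\|\psi\|_1}{1-\Lambda},$$
*then for some $\gamma>0$ the minimizer $R_0$ has the same support and signs as $R$.*

*Proof.* By Lemma 2, choose $\Delta$ so that $\varepsilon=\varepsilon(\Delta)$ satisfies
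$$\Lambda_0:=\frac{2(\rho+\varepsilon)}{1+\rho}<\Lambda .\tag{5}$$
Take $\alpha=\varepsilon$ and $\beta=\rho+\varepsilon$. Then $1-\alpha+\beta=1+\rho$ and $\alpha+\beta<1$. The constants of Lemma 1 are $M=2\gamma/(1+\rho)$ and $\theta=1-\Lambda_0$.

(i) Since $\beta<1-\alpha$, we have $WERC(S)\le\beta/(1-\alpha)\le2\beta/(1-\alpha+\beta)=\Lambda_0<\Lambda$.

(ii) By (4) and (5), $\theta\gamma>(1-\Lambda)\gamma\ge\eta$. Inequality (3) thus forces every minimizer to equal its clipped copy. This means that it vanishes outside $S$ and is within $M$ of $R$ on $S$.

For uniqueness, two minimizers have the same image under $\mathbf D$, because the squared norm is strictly convex. Their difference $v$ is supported in $S$ and satisfies $\langle g_j,\mathbf Dv\rangle=0$ for all $j$. By (2), $\|v\|_\infty\le\alpha\|v\|_\infty$, so $v=0$.

(iii) Choose $\gamma$ with $\eta/(1-\Lambda)<\gamma<\frac12\inf_S|R_j|$. By (ii), $R_0$ vanishes outside $S$ and $\|R_0-R\|_\infty\le2\gamma<\inf_S|R_j|$. ∎

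The interval allowed for $\Lambda$ is not empty, because $\rho<1$. Theorem 1 therefore contains Theorem 1 of [4], with summability in place of the $C^1$ hypothesis and with 2 in place of 5. The constants do not depend on $N$ or on the number of spikes.

The threshold $\gamma>\eta/\theta$ given by Lemma 1 has the same form as the one obtained with a Neumann series in [8, Theorem 4.9]. What is new is its derivation, which also applies to an approximate minimizer. Under the hypotheses of (ii), inequality (3) shows that every $f$ satisfies
$$\sum_{j\notin S}|f_j|+\sum_{j\in S}\big(|f_j-R_j|-M\big)_+\le\frac{E(f)-\min E}{\theta\gamma-\eta}.$$

The proof does not require $\mathbf D$ to be injective, and it also covers circular convolution with the periodized wavelet. Suppose that the period is $N\ge\Delta$ and that distances are measured on the circle. Extending $b$ periodically gives $\langle g_j,\mathbf Db\rangle=\sum_{k\in S+N\mathbb Z}c(j-k)b_k$, and $S+N\mathbb Z$ has minimum scale at least $\Delta$. Lemma 2 then gives (2) and the two bounds on $\langle g_j,\mathbf Db\rangle$ used above. The bound $|\langle g_j,W\rangle|\le\eta$ is unchanged, so Theorem 1 holds with the same constants.

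## 4. BOUNDS ON THE CONSTANTS

Condition (5) determines an admissible $\Delta$ from the autocorrelation of the wavelet. When $\hat\psi$ is $C^1$, one can also give a closed formula. Let
$$K^2=\sum_kk^2c(k)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\frac{d}{d\omega}|\hat\psi(\omega)|^2\Big|^2d\omega .$$

**Proposition 1.** *If $\hat\psi$ is $C^1$, Theorem 1 holds for every*
$$\Delta>\frac{2\pi K}{(1+\rho)\Lambda-2\rho}.$$

*Proof.* On each side of $j$, the successive points of $S$ at distance at least $\Delta/2$ are at distances at least $\Delta/2,\,3\Delta/2,\dots$ By Cauchy–Schwarz, their total contribution to (2) is at most
$$K\Big(2\sum_{n\ge0}\frac1{(n+\frac12)^2\Delta^2}\Big)^{1/2}=\frac{\pi K}{\Delta}.$$
We may thus use $\varepsilon=\pi K/\Delta$ in (5). ∎

This value of $\Delta$ is not claimed to be optimal. The lower limit on $\Lambda$, however, cannot be replaced by a smaller continuous function of the coherence.

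**Proposition 2.** *Let $0<r<1$, $\Lambda<2r/(1+r)$ and $N\ge2$. There are wavelets of unit energy, with smooth Fourier transform and coherence arbitrarily close to $r$, for which (4) does not imply the support inclusion, even when $R$ is a single Dirac.*

*Proof.* Let $\varphi(z)=\sqrt{1-r^2}\,r^z$ for $z\ge0$, and $\varphi(z)=0$ for $z<0$. Its autocorrelation is $r^{|k|}$. Set
$$\chi=n^{-3/4}\sum_{m=1}^n\delta_{-2m},\qquad\psi=\frac{\varphi+\chi}{\|\varphi+\chi\|_2},\qquad v=g_2-c(1)g_1 .$$
As $n\to\infty$ we have $\|\chi\|_2\to0$, so $\rho\to r$ and $c(1)\to r$. On the other hand $\|\chi\|_1\to\infty$, and $\chi$ and its unit translate have disjoint supports. Hence $\|v\|_1/\|\psi\|_1\to1+r$.

Put $\gamma=\|\psi\|_1/(1-\Lambda)$. The assumption on $\Lambda$ reads $1+r>(1-r)/(1-\Lambda)$, so $\|v\|_1>(1-c(1))\gamma$ for large $n$. Let $W$ be the sign of $v$ on a large finite interval and zero elsewhere. Then $\|W\|_\infty=1$, condition (4) holds, and $\langle W,v\rangle>(1-c(1))\gamma$.

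Take $R=a\delta_1$ with $a>\gamma+\|\psi\|_1$. Among multiples $t\delta_1$, the energy is smallest at $t=a+\langle W,g_1\rangle-\gamma>0$, where $\langle Y-tg_1,g_1\rangle=\gamma$. Since $v$ is orthogonal to $g_1$, the right derivative of $E$ at this point in the direction $\delta_2$ is
$$\gamma-\langle Y-tg_1,g_2\rangle=(1-c(1))\gamma-\langle W,v\rangle<0 .$$
No minimizer is therefore supported in $\{1\}$. ∎

A single Dirac has $WERC(S)\le\rho$, and $r<2r/(1+r)$. Proposition 2 thus also shows that $\Lambda$ in (4) cannot be an arbitrary upper bound on the WERC. It has to be chosen, as the existence statement of [4] allows, and Theorem 1 gives an explicit range for this choice.
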